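\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\Ma}{\mathcal{M}}
\newcommand{\Ne}{\mathcal{N}}
\newcommand{\Wn}{\overline{W}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tf}{T_{\mathrm f}}
\newcommand{\Jd}{J_{\mathrm{dir}}}
\newcommand{\Ju}{J_{\mathrm{und}}}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1.}}

\title{Trust-based Resilient Consensus in Large Networks: Exponential Deviation Bounds, with Sharp Exponents for Slow Confidence Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

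\begin{abstract}
We study how the size of a network affects the resilient consensus protocol of Ballotta and Yemini, which combines noisy trust observations with a decaying confidence parameter.
We assume independent and informative observations, bounded states, a strongly connected legitimate subgraph, and a summable confidence schedule.
When the relative weight of malicious links is bounded, we prove that
\textit{(i)} under a sufficiently slow schedule, chosen independently of the network, the probability of exceeding a given deviation from nominal consensus is exponentially small in an effective size $n$, which on balanced graphs is the number of legitimate links plus agents;
\textit{(ii)} as the schedule slows down, the worst-case exponent tends to an explicit value, which we determine both for directed and for undirected networks; and
\textit{(iii)} for every fixed schedule, on balanced networks with growing degrees and a common proportion of malicious neighbors, the worst-case probability switches from one to zero at an explicit deviation level.
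\end{abstract}

\section{Introduction}

Distributed averaging lets a team of agents agree on a value through local exchanges, but one participant who lies persistently can move that value at will.
Defenses that inspect only the transmitted data, such as W-MSR~\cite{leblanc}, need highly redundant communication graphs.

In cyberphysical systems, the communication channel offers further evidence about the sender.
Yemini, Nedi\'c, Goldsmith, and Gil~\cite{yemini} model this evidence by random \textit{trust observations} and bound the deviation from nominal consensus when averaging starts after an observation window.
Akg\"un et al.~\cite{akgun} extend the approach to dynamic attacks.
Ballotta and Yemini~\cite{source} replace the window with a decaying \textit{confidence} parameter $\lambda_t$, borrowed from the Friedkin--Johnsen model~\cite{fj}.
Their main theorem bounds the probability of a deviation larger than $\epsilon$ by a multiple of $1/\epsilon$ that grows with the number of agents.
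The follow-up~\cite{journal}, which is the work closest to ours, improves the bounds on the expected deviation and analyzes the convergence speed.
The attack-free dynamics is treated in~\cite{dimin}.
Protocols that exchange auxiliary variables can remove the deviation altogether~\cite{hadj,dayi}.
Our subject is the single-variable protocol of~\cite{source}, without modification.

To our knowledge, no available bound for this protocol tends to zero as the network grows.
A large network does make more classification errors, but each error carries less weight.
For randomized averaging that preserves the average in expectation, this effect gives a vanishing mean square error~\cite{frasca}, and related robustness results hold for localized static perturbations~\cite{como}.
Those results do not cover misclassifications, which are biased, correlated in time, and spread over the whole network.

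In this paper, we show that the second effect prevails and we quantify it.
Let $n$ be the inverse of the largest stationary weight of a link, and let $s\in(0,1)$ be the deviation as a fraction of the range of the states.
All results use the assumptions of Section~\ref{sec:setup}: independent informative observations, bounded states, strong connectivity, and summable $\lambda_t$.
Theorem~\ref{thm:bound} replaces the bound of~\cite{source} with an explicit bound $\e^{-\theta n(s-\delta_\theta)}$.
For $\lambda_t=c\e^{-\gamma t}$ and a bounded relative weight of malicious links, $\delta_\theta$ is exponentially small in $1/\gamma$, uniformly over networks.
Under the same bound on malicious links, Theorem~\ref{thm:rate} finds the best exponent per unit of $n$ in the limit of slow schedules. It equals
\[
\min_{1-s\le a\le1}\Big\{I_\Le(1-a)+I_\Ma\, a\ln\frac{a}{1-s}\Big\}
\qquad\text{and}\qquad
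\min\{I_\Le,I_\Ma\}\ln\frac1{1-s}
\]
over directed and undirected networks, respectively, where $I_\Le$ and $I_\Ma$ are the Chernoff exponents of the observations.
When $I_\Le\le I_\Ma$, the second value is attained by \emph{every} sequence of undirected networks with growing minimum degree.
Finally, Theorem~\ref{thm:threshold} computes the typical worst-case deviation under a fixed schedule, on balanced networks with growing degrees and a common proportion of malicious neighbors.

Section~\ref{sec:setup} describes the model and the protocol.
Section~\ref{sec:conv} gives a representation of the consensus value, Section~\ref{sec:dev} bounds its deviation, and Section~\ref{sec:sharp} establishes sharpness.
Section~\ref{sec:num} evaluates the bound in an example.

\section{Setup}\label{sec:setup}

\subsection{System Model and Problem Formulation}

\para{Network}
The agents form a fixed directed graph and are divided into a set $\Le$ of $L\ge2$ legitimate agents and a set $\Ma$ of malicious ones.
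Agent $i\in\Le$ holds a state $x_t^i\in\mathbb R$ and receives data from the set $\Ne_i\not\ni i$.
A \emph{link} is a pair $e=(i,j)$ with $i\in\Le$ and $j\in\Ne_i$. It is legitimate or malicious according to the type of $j$.
We put $d_i\doteq|\Ne_i\cap\Le|+1$, $d_{\min}\doteq\min_i d_i$, and $m_i\doteq|\Ne_i\cap\Ma|$.

\begin{ass}[Connectivity and state bound]\label{ass:net}
The subgraph induced by $\Le$ is strongly connected.
The initial states $x_0^\Le$ are deterministic and lie in $[-\eta,\eta]$.
Malicious messages lie in $[-\eta,\eta]$ and are otherwise arbitrary: they may depend on the receiver and on all past and future trust observations.
\end{ass}

\para{Consensus Task}
The nominal matrix $\Wn\in\mathbb R^{L\times L}$ has entries $\Wn_{ij}=1/d_i$ for $j\in(\Ne_i\cap\Le)\cup\{i\}$ and zero otherwise.
It is primitive, so $\Wn^t\to\one v^\top$ for a positive stochastic vector $v$.
The target is the nominal value $x^*\doteq v^\top x_0^\Le$.
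For $s\in(0,1)$ we study
\begin{equation}\label{eq:P}
P(s)\doteq\sup\ \Pb[\tilde x>2\eta s],\qquad
\tilde x\doteq\max_{i\in\Le}\limsup_{t\to\infty}|x_t^i-x^*|,
\end{equation}
where the supremum is over initial states and attacks. The threshold $\epsilon$ of~\cite{source} is $2\eta s$.

\para{Size and Exposure}
Give the link $e=(i,j)$ the weight $q_e\doteq v_i/d_i$.
The \emph{effective size} and the \emph{exposure} of the network are
\[
n\doteq\min_{i\in\Le}\frac{d_i}{v_i},\qquad \rho\doteq\sum_{i\in\Le}\frac{v_im_i}{d_i}.
\]
Thus $nq_e\le1$ and $\sum_eq_e\le1+\rho$.
We call the network \emph{undirected} if the reverse of each legitimate link is a link, and \emph{balanced} if in-degrees equal out-degrees in the legitimate subgraph.
In a balanced network, and in particular in an undirected one,
\[
n=\sum_{i\in\Le}d_i,\qquad v_i=\frac{d_i}{n},\qquad q_e=\frac1n,\qquad \rho=\frac1n\sum_{i\in\Le}m_i .
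\]
In an unbalanced network, $n$ can be much smaller than $\sum_id_i$.

\subsection{Resilient Consensus Protocol}

The protocol of~\cite{source} is
\begin{equation}\label{eq:res}\tag{RES}
x_{t+1}^i=\lambda_tx_0^i+(1-\lambda_t)\sum_{j\in\Ne_i\cup\{i\}}w_{ij}(t)x_t^j,\qquad i\in\Le,\quad t\ge0.
\end{equation}

\para{Trust}
In round $t$, link $e$ produces an observation $\alpha_e(t)\in[0,1]$.
We assume independence as in~\cite{yemini,journal}.

\begin{ass}[Trust observations]\label{ass:trust}
The observations are independent across links and rounds.
They are distributed as $\alpha_\Le$ on legitimate links and as $\alpha_\Ma$ on malicious links, where
$E_\Le\doteq\Ex[\alpha_\Le]-\frac12>0$ and $E_\Ma\doteq\Ex[\alpha_\Ma]-\frac12<0$.
Each variable falls strictly on either side of $\frac12$ with positive probability.
\end{ass}

The Chernoff exponents
\[
I_\Le\doteq-\ln\min_{\vartheta\ge0}\Ex\big[\e^{\vartheta(1/2-\alpha_\Le)}\big],\qquad
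I_\Ma\doteq-\ln\min_{\vartheta\ge0}\Ex\big[\e^{\vartheta(\alpha_\Ma-1/2)}\big]
\]
are then positive and finite.
We write $I\doteq\min\{I_\Le,I_\Ma\}$, and $I_e$ for the exponent that corresponds to the type of $e$.

\para{Weights}
Agent $i$ trusts the set $\Ne_i(t)\doteq\{j\in\Ne_i:\sum_{k=0}^t(\alpha_{ij}(k)-\frac12)\ge0\}$.
It uses $w_{ij}(t)=1/(|\Ne_i(t)|+1)$ for $j\in\Ne_i(t)\cup\{i\}$, and $w_{ij}(t)=0$ otherwise.
A link is \emph{misclassified} in round $t$ if it is legitimate and not trusted, or malicious and trusted.
Let $T_e$ be the first round from which $e$ is never misclassified again, and let $\tf\doteq\max_eT_e$.

\para{Confidence}
We allow the following class of schedules.

\begin{ass}[Summable schedule]\label{ass:lam}
The sequence $\lambda_t\in[0,1]$ is deterministic and $\sum_t\lambda_t<\infty$.
\end{ass}

This covers an observation window as well as the schedule of~\cite{source},
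\begin{equation}\label{eq:exp}
\lambda_t=c\e^{-\gamma t},\qquad 0<c<1,\quad\gamma>0.
\end{equation}
Define
\[
\pi_k\doteq\prod_{t\ge k}(1-\lambda_t),\qquad
\omega_0\doteq\pi_0,\qquad \omega_{k+1}\doteq\pi_{k+1}-\pi_k=\lambda_k\pi_{k+1},\qquad
\Lambda_k\doteq\sum_{t\ge k}\lambda_t .
\]
Since $\pi_k\uparrow1$, the numbers $\omega_k$ form a probability distribution, as also noted in~\cite{dimin}.
Assumptions~\ref{ass:net}--\ref{ass:lam} are in force throughout.

\section{Performance Analysis}

Let $W_t\doteq[w_{ij}(t)]_{i,j\in\Le}$, which is substochastic.
We write $a_+\doteq\max\{a,0\}$, $a\wedge b\doteq\min\{a,b\}$, $v(A)\doteq\sum_{i\in A}v_i$, and $\|g\|\doteq\sum_iv_i|g(i)|$. Note that $\|\Wn g\|\le\|g\|$.
The errors made from round $k$ on are measured by
\[
\sigma_\Le(k)\doteq\sum_{e\text{ legitimate}}q_e(T_e-k)_+,\qquad
\sigma_\Ma(k)\doteq\sum_{e\text{ malicious}}q_e(T_e-k)_+,\qquad
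\sigma(k)\doteq\sigma_\Le(k)+\sigma_\Ma(k).
\]

\subsection{Convergence to Consensus}\label{sec:conv}

We first collect the probabilistic estimates. They rest on classical tools: Cram\'er's theorem~\cite[Theorem~2.2.3]{dz} and the cyclic-shift argument of~\cite{spitzer}.

\begin{lemma}[Misclassification times]\label{lem:time}
The variables $T_e$ are independent and satisfy the following.
\begin{enumerate}
\item[(a)] $\Pb[T_e\ge k]\le\e^{-I_ek}$ for all integers $k\ge0$. Hence $T_e$ is stochastically dominated by an exponential variable of rate $I_e$, and $\tf<\infty$ almost surely.
\item[(b)] Fix $\zeta>0$. Let $B_e(T)$ be the event that $e$ is misclassified in all rounds $0,\dots,T-1$ and $T_e\le(1+\zeta)T$. Then $\Pb[B_e(T)]\ge\e^{-(1+\zeta)I_eT}$ for all large $T$.
\item[(c)] Let $X_K\doteq\sum_eq_eI_eT_e\one_{\{T_e>K\}}$. For $\kappa\in(0,1)$ and $x>0$,
\begin{equation}\label{eq:XK}
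\Pb[X_K\ge x]\le\exp\Big(-n\Big[\kappa x-\frac{1+\rho}{1-\kappa}\,\e^{-(1-\kappa)IK}\Big]\Big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Each $T_e$ depends only on the observations of link $e$, which gives independence.
Put $\xi_t=\frac12-\alpha_e(t)$ if $e$ is legitimate and $\xi_t=\alpha_e(t)-\frac12$ otherwise, and let $S_k=\xi_0+\dots+\xi_{k-1}$.
Misclassification in round $t$ implies $S_{t+1}\ge0$ and is implied by $S_{t+1}>0$.

(a) Choose $\vartheta>0$ with $\Ex[\e^{\vartheta\xi_0}]=\e^{-I_e}$. Then $\e^{\vartheta S_j}$ is a nonnegative supermartingale.
For $k\ge1$, the maximal inequality gives $\Pb[T_e\ge k]\le\Pb[\sup_{j\ge k}\e^{\vartheta S_j}\ge1]\le\e^{-I_ek}$.

(b) The increments are bounded, have negative mean, and take both signs, so Cram\'er's theorem gives $\Pb[S_T>0]=\e^{-I_eT+o(T)}$.
If $S_T>0$, shift $\xi_0,\dots,\xi_{T-1}$ cyclically so as to start at the last index that minimizes $S_0,\dots,S_{T-1}$.
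All partial sums of the shifted sequence are positive.
The $T$ cyclic shifts have the same law, so $\Pb[S_1>0,\dots,S_T>0]\ge\Pb[S_T>0]/T$.
By (a), $\Pb[B_e(T)]\ge\e^{-I_eT+o(T)}-\e^{-(1+\zeta)I_eT}$, which proves the claim.

(c) By (a), $\Ex[\exp(\kappa I_eT_e\one_{\{T_e>K\}})]\le1+\e^{-(1-\kappa)IK}/(1-\kappa)$.
Since $nq_e\le1$, Jensen's inequality gives $\Ex[Y^{nq_e}]\le\Ex[Y]^{nq_e}$ for every $Y\ge0$.
Multiply over the links to bound $\Ex[\e^{\kappa nX_K}]$, and apply Markov's inequality.
\end{proof}

We normalize the states as $y_t\doteq(\eta\one-x_t^\Le)/(2\eta)\in[0,1]^L$. Then \eqref{eq:res} gives, entrywise,
\begin{equation}\label{eq:y}
y_{t+1}\ge\lambda_ty_0+(1-\lambda_t)W_ty_t .
\end{equation}
Equality holds under the \emph{constant attack}, in which every malicious message equals $\eta$.
Define vectors $\mu_t$ backward in time by
\[
\mu_t=v\quad(t\ge\tf),\qquad \mu_t^\top=\mu_{t+1}^\top W_t\quad(t\ge0).
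\]
This is a substochastic version of an absolute probability sequence; see~\cite{touri}.
The entry $\mu_k(i)$ is the influence that agent $i$ would have if plain averaging with the learned weights started in round $k$.
The total influence lost is
\begin{equation}\label{eq:Delta}
\Delta_k\doteq1-\sum_{i\in\Le}\big(\mu_k(i)\wedge v_i\big)=\max_{g\in[0,1]^L}(v-\mu_k)^\top g .
\end{equation}
The convergence statement in the next lemma is known~\cite{source,journal}.

\begin{lemma}[Consensus value]\label{lem:rep}
Almost surely, $x_t^\Le\to x_\infty\one$ for some $x_\infty\in\mathbb R$, and
$\tilde x=|x_\infty-x^*|\le2\eta\sum_{k\ge0}\omega_k\Delta_k$.
\end{lemma}

\begin{proof}
For $t\ge\tf$ we have
$x_t^\Le=\Wn^{t-\tf}x_{\tf}^\Le+\sum_{k=\tf}^{t-1}\lambda_k\Wn^{t-1-k}(x_0^\Le-\Wn x_k^\Le)$.
By dominated convergence, this tends to a multiple of $\one$. Write $y_t\to y_\infty\one$.
Multiplying \eqref{eq:y} by $\pi_{t+1}\mu_{t+1}^\top$ yields
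\[
\pi_{t+1}\mu_{t+1}^\top y_{t+1}\ge\omega_{t+1}\mu_{t+1}^\top y_0+\pi_t\mu_t^\top y_t .
\]
Summing over $t$ gives $y_\infty\ge\sum_k\omega_k\mu_k^\top y_0$. Therefore
$(x_\infty-x^*)/(2\eta)=v^\top y_0-y_\infty\le\sum_k\omega_k\Delta_k$.
Changing the sign of all states and messages gives the other inequality.
\end{proof}

The uniform laws on nonempty sets $B$ and $B'$ are at total variation distance
\begin{equation}\label{eq:tv}
1-\frac{|B\cap B'|}{\max\{|B|,|B'|\}}\le\frac{|B\triangle B'|}{|B|}.
\end{equation}
Extend $g\in[0,1]^L$ by zero to $\Ma$ and apply \eqref{eq:tv} to each row. This gives
\begin{equation}\label{eq:row}
\|(W_t-\Wn)g\|\le\sum_eq_e\one_{\{T_e>t\}} .
\end{equation}
Under the constant attack, $|v^\top y_{t+1}-v^\top y_t|\le\lambda_t+\|(W_t-\Wn)y_t\|$, and hence
\begin{equation}\label{eq:tail}
|y_\infty-v^\top y_K|\le\Lambda_K+\sigma(K)\qquad\text{for all }K\ge0 .
\end{equation}

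\subsection{Deviation from Nominal Consensus}\label{sec:dev}

By Lemma~\ref{lem:rep}, it suffices to control $\Delta_k$.
The next two lemmas do so for every realization of the observations with $\tf<\infty$.

\subsubsection{Directed Networks}

We follow a nominal random walk and record the errors that it meets.

\begin{lemma}\label{lem:dir}
Let $a\doteq(1-\sigma_\Le(k))_+$. Then $1-\Delta_k\ge a\,\e^{-\sigma_\Ma(k)/a}$, where the right side is zero if $a=0$.
In particular, $\Delta_k\le\sigma(k)$.
\end{lemma}

\begin{proof}
We may assume $a>0$. Fix the observations and $T\ge\max\{k,\tf\}$.
Let $Z_T,Z_{T-1},\dots,Z_k$ be a Markov chain with initial law $v$ and transition matrix $\Wn$.
Probabilities in this proof refer to this chain. Each $Z_t$ has law $v$, and
\[
\mu_k(j)=\Ex\big[\Gamma\one_{\{Z_k=j\}}\big],\qquad
\Gamma\doteq\prod_{t=k}^{T-1}d_{Z_{t+1}}\,w_{Z_{t+1}Z_t}(t).
\]
Let $\mathcal A$ be the event that, for every $t$, the pair $(Z_{t+1},Z_t)$ is not a link misclassified in round $t$.
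A given step uses the legitimate link $e$ with probability $q_e$, so $\Pb[\mathcal A]\ge a$.
Let $b_t(i)\doteq|\Ne_i(t)\cap\Ma|$ and $U\doteq\sum_{t=k}^{T-1}b_t(Z_{t+1})/d_{Z_{t+1}}$. Then $\Ex[U]\le\sigma_\Ma(k)$.

Since $d/(d+b)\ge\e^{-b/d}$, we have $\Gamma\wedge1\ge\one_{\mathcal A}\e^{-U}$.
Thus $\mu_k(j)\wedge v_j\ge\Ex[\one_{\mathcal A}\e^{-U}\one_{\{Z_k=j\}}]$.
Sum over $j$ and use Jensen's inequality conditionally on $\mathcal A$:
\[
1-\Delta_k\ge\Pb[\mathcal A]\,\e^{-\sigma_\Ma(k)/\Pb[\mathcal A]}\ge a\,\e^{-\sigma_\Ma(k)/a}\ge a-\sigma_\Ma(k).\qedhere
\]
\end{proof}

\subsubsection{Undirected Networks}

In Lemma~\ref{lem:dir}, accepting malicious links has a saturating effect, whereas rejecting legitimate links may have a linear one.
In undirected networks, long-lasting errors of both kinds saturate.
The reason is that when $i$ ignores $j$, agent $j$ still moves toward $i$, unless the reverse link is misclassified too.
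The proof uses a concave potential, in the spirit of the comparison functions of~\cite{touri}.
It pairs each link with its reverse, and it averages in time to handle links whose classification changes often.

\begin{lemma}\label{lem:und}
Let the network be undirected. Fix integers $k\ge0$ and $\ell\ge1$, and $u\in(0,1)$.
Put $S\doteq\sum_e(T_e-k)_+$ and $R\doteq|\{e:T_e>k\}|$. If
\begin{equation}\label{eq:budget}
\Big(1+\frac{2}{u\ell}\Big)S+\frac{12}{u}R\le n\ln\frac1u,
\end{equation}
then $\Delta_k\le1-u+1/\ell+4\ell^3R/n$.
\end{lemma}

\begin{proof}
Let $h\doteq k+2\ell^2$. For a sequence $a_t$, write $\bar a_t\doteq\ell^{-1}\sum_{r=0}^{\ell-1}a_{t+2r}$.

\para{Averaged flows}
Define $\phi_t(i,j)\doteq n\mu_{t+1}(i)w_{ij}(t)$ for $i\in\Le$, and set
\[
z_t(i)\doteq\bar\phi_t(i,i)\quad(t\ge h),\qquad z_{h-1}(i)\doteq\bar\mu_h(i)/v_i .
\]
For $t\ge h$ we have $0\le\bar\phi_t(i,j)\le z_t(i)$.
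If also $t\ge T_{ij}$, then $\bar\phi_t(i,j)$ equals $z_t(i)$ on a legitimate link and zero on a malicious link.
Moreover, $z_t(i)=1$ for large $t$, and
\begin{equation}\label{eq:cons}
\sum_{j\in\Ne_i\cup\{i\}}\bar\phi_t(i,j)=n\bar\mu_{t+1}(i)\quad(i\in\Le),\qquad
\sum_{i\in\Le}\bar\phi_t(i,j)=n\bar\mu_t(j)\quad(j\in\Le).
\end{equation}

\para{Potential}
Let $f(z)=\ln(z\wedge1)$ for $z\ge u$, and $f(z)=\ln u+z/u-1$ for $0\le z<u$.
This function is concave. It has the supergradient $p(z)=1/\max\{z,u\}$ for $z<1$ and $p(z)=0$ for $z\ge1$. Put
\[
\psi(z)\doteq f(z)-zp(z)=\ln\max\{z\wedge1,u\}-\one_{\{z<1\}} .
\]
Then $0\le zp(z)\le1$ and $-1/u\le\psi(z)\le0$. For all $z,z'\ge0$,
\begin{equation}\label{eq:tangent}
z\,[p(z)-p(z')]\le\psi(z')-\psi(z)\le1+\frac1u\,|z\wedge1-z'\wedge1| ,
\end{equation}
where the first inequality restates $f(z)\le f(z')+p(z')(z-z')$.

Abbreviate $p_t(i)=p(z_t(i))$ and $\psi_t(i)=\psi(z_t(i))$.
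For $t\ge h$ and for $(i,j)$ a legitimate link or a loop $(i,i)$, define
\[
F_t(i,j)\doteq\bar\phi_t(i,j)\,[p_t(i)-p_{t-1}(j)],\qquad
G_t(i,j)\doteq F_t(i,j)+\psi_t(i)-\psi_{t-1}(j).
\]
We always have $F_t(i,j)\le1$ and $G_t(i,j)\le2/u$.
By \eqref{eq:tangent}, $G_t(i,j)\le0$ on loops and whenever $t\ge T_{ij}$.

Let $V_t\doteq\sum_i[n\bar\mu_{t+1}(i)p_t(i)+d_i\psi_t(i)]$.
Each agent $i$ occurs $d_i$ times in each coordinate of the pairs above, so \eqref{eq:cons} gives
\[
V_t-V_{t-1}=\sum_{(i,j)}G_t(i,j)+\sum_{(i,j)\text{ malicious}}\bar\phi_t(i,j)p_t(i).
\]
We have $V_t=0$ for large $t$, and $V_{h-1}=n\sum_iv_if(z_{h-1}(i))$.
A malicious link $e$ contributes at most $1$ in each round $t<T_e$, and nothing afterward. Hence
\begin{equation}\label{eq:pot}
-n\sum_iv_if(z_{h-1}(i))\le\sum_{t\ge h}\sum_{(i,j)}G_t(i,j)+\sum_{e\text{ malicious}}(T_e-h)_+ .
\end{equation}

\para{Contribution of one edge}
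Consider legitimate links $(i,j)$ and $(j,i)$, labeled so that $T\doteq T_{ij}\ge T_{ji}$.
If $T\le h$, all their terms in \eqref{eq:pot} are nonpositive. Suppose that $T>h$.
The three terms $G_h(i,j)$, $G_h(j,i)$, and $G_{h+1}(j,i)$ sum to at most $6/u$.
Every other term that can be positive occurs in one of the pairs
\[
G_t(i,j)+G_{t+1}(j,i)=F_t(i,j)+F_{t+1}(j,i)+\psi_{t+1}(j)-\psi_{t-1}(j),\qquad h<t<T .
\]
The $\psi$ terms telescope to at most $2/u$.
With $D_t\doteq|z_{t-1}(j)\wedge1-z_{t+1}(j)\wedge1|$, we claim that
\begin{equation}\label{eq:pair}
F_t(i,j)+F_{t+1}(j,i)\le1+\one_{\{t+1<T_{ji}\}}+D_t/u .
\end{equation}
This follows from $F\le1$ if $t+1<T_{ji}$ or $F_t(i,j)\le0$.
In the remaining case, $p_t(i)>p_{t-1}(j)$ and $\bar\phi_{t+1}(j,i)=z_{t+1}(j)$. The first inequality in \eqref{eq:tangent} then gives
\[
F_t(i,j)\le z_t(i)[p_t(i)-p_{t-1}(j)]\le\psi_{t-1}(j)-\psi_t(i),\qquad
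F_{t+1}(j,i)\le\psi_t(i)-\psi_{t+1}(j).
\]
Adding these and using the second inequality in \eqref{eq:tangent} proves \eqref{eq:pair}.

To sum the $D_t$, fix $t\ge h$. For $0\le r\le\ell$, write $z_{t+2r}(j)=A_r+B_r$, where
\[
A_r\doteq\frac1\ell\sum_{a=r}^{\ell-1}\phi_{t+2a}(j,j),\qquad
B_r\doteq\frac1\ell\sum_{a=\ell}^{\ell+r-1}\phi_{t+2a}(j,j).
\]
Both sequences are nonnegative and monotone in $r$.
Hence $z_{t+2r}(j)\wedge1=((A_r\wedge1)+(B_r\wedge1))\wedge1$ has total variation at most $2$ over $0\le r\le\ell$.
Counting both parities, any $2\ell$ consecutive values of $D_t$ sum to at most $4$.
It follows that $\sum_{h<t<T}D_t\le2(T-h)/\ell+4$.
Altogether, the two links contribute at most
\[
\Big(1+\frac2{u\ell}\Big)(T_{ij}-h)+(T_{ji}-h)_++\frac{12}u .
\]

At most $R$ edges have $T>h$. Thus \eqref{eq:budget} and \eqref{eq:pot} give $\sum_iv_if(z_{h-1}(i))\ge\ln u=f(u)$.
The function $f$ satisfies $f(z)=f(z\wedge1)$, and it is concave and strictly increasing on $[0,1]$.
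Jensen's inequality therefore yields
\begin{equation}\label{eq:overlap}
\sum_i\big(\bar\mu_h(i)\wedge v_i\big)=\sum_iv_i\,\big(z_{h-1}(i)\wedge1\big)\ge u .
\end{equation}

\para{Removing the time average}
Fix $g\in[0,1]^L$. Let $g_k=g$, $g_{t+1}=W_tg_t$, and $\hat g_t=\Wn^{t-k}g$.
By \eqref{eq:row}, $\|g_t-\hat g_t\|\le(t-k)R/n$.
The matrix $\Wn$ is self-adjoint on $L^2(v)$ with spectrum in $[-1,1]$, and $\|\cdot\|$ is at most the $L^2(v)$ norm. So, for $r\ge0$,
\[
\|\hat g_{h+2r}-\hat g_{h+2r+2}\|\le\max_{0\le x\le1}x^{\ell^2+r}(1-x)\le\ell^{-2}.
\]
Let $\underline g$ be the entrywise minimum of $g_h,g_{h+2},\dots,g_{h+2\ell-2}$. Then
\[
v^\top\underline g\ge v^\top\hat g_h-\sum_{r=0}^{\ell-2}\|\hat g_{h+2r}-\hat g_{h+2r+2}\|-\sum_{r=0}^{\ell-1}\|g_{h+2r}-\hat g_{h+2r}\|
\ge v^\top g-\frac1\ell-\frac{4\ell^3R}{n}.
\]
Finally, $\mu_k^\top g=\mu_t^\top g_t$ for all $t\ge k$.
Averaging over $t=h,h+2,\dots,h+2\ell-2$ and using \eqref{eq:overlap} gives
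$\mu_k^\top g\ge\bar\mu_h^\top\underline g\ge v^\top\underline g-(1-u)$.
The lemma follows from \eqref{eq:Delta}.
\end{proof}

\subsubsection{Bound on Deviation}

Our first theorem is explicit and holds at every network size.

\begin{thm}[Deviation from nominal consensus]\label{thm:bound}
Let Assumptions~\ref{ass:net}--\ref{ass:lam} hold. For $\theta\in[0,I)$, define
$\delta_\theta\doteq(1+\rho)\sum_{k\ge0}\pi_k\e^{-(I-\theta)(k+1)}$.
Then, for all $s\in(0,1)$,
\begin{equation}\label{eq:main}
P(s)\le\min\Big\{\frac{\delta_0}{s},\ \e^{-\theta n(s-\delta_\theta)}\Big\}.
\end{equation}
For the schedule \eqref{eq:exp} and every $b\in[0,c]$ with $b<I-\theta$,
\begin{equation}\label{eq:delta}
\delta_\theta\le\frac{1+\rho}{I-\theta-b}\,\e^{-b/\gamma}.
\end{equation}
\end{thm}

\begin{proof}
Let $H_k\doteq\pi_0+\dots+\pi_{k-1}\le k$. Since $\sum_k\omega_k(T-k)_+=H_T$, Lemmas~\ref{lem:rep} and~\ref{lem:dir} give
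\[
\frac{\tilde x}{2\eta}\le Y\doteq\sum_eq_eH_{T_e}.
\]
The variable $Y$ depends neither on the initial states nor on the attack.
Lemma~\ref{lem:time}(a) gives $\Ex[Y]\le\delta_0$ and
\[
\Ex\big[\e^{\theta H_{T_e}}\big]=1+\sum_{k\ge0}\big(\e^{\theta H_{k+1}}-\e^{\theta H_k}\big)\Pb[T_e\ge k+1]\le1+\frac{\theta\delta_\theta}{1+\rho}.
\]
By independence and $nq_e\le1$, we get $\Ex[\e^{\theta nY}]\le\prod_e\Ex[\e^{\theta H_{T_e}}]^{nq_e}\le\e^{\theta n\delta_\theta}$.
Markov's inequality, applied to $Y$ and to $\e^{\theta nY}$, proves \eqref{eq:main}.
Under \eqref{eq:exp},
\begin{equation}\label{eq:pi}
\pi_k\le\e^{-\Lambda_k}\le\exp\big(-b\,\e^{-\gamma k}/\gamma\big)\le\e^{-b/\gamma+bk},
\end{equation}
and summing a geometric series gives \eqref{eq:delta}.
\end{proof}

\begin{rem}[Comparison with~\cite{source}]\label{rem:compare}
In the notation of~\cite{source}, the bound of its Theorem~1 is a sum of nonnegative terms.
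One of them is $(4\eta/\epsilon)(1-v_{\mathrm m}\Ex[\ell])$, with $v_{\mathrm m}\le1/L$ and $\ell\le1$.
That bound therefore exceeds one whenever $\epsilon<2\eta$, for every $\gamma$.
The bound \eqref{eq:main} tends to zero as $\gamma\to0$, uniformly over networks of bounded exposure.
Once $\delta_\theta<s$ for some $\theta>0$, it also decays exponentially in $n$ with $\gamma$ held fixed.
\end{rem}

\begin{rem}[Weaker trust models]
Theorem~\ref{thm:bound} and Theorem~\ref{thm:rate}(a) below use only Lemma~\ref{lem:time}(a) and independence across links.
By Hoeffding's lemma, they remain valid for link-dependent laws with the same means, with $I_\Le$ and $I_\Ma$ replaced by $2E_\Le^2$ and $2E_\Ma^2$.
The bound $\delta_0/s$ needs independence over time only.
\end{rem}

\subsection{Sharpness in Large Networks}\label{sec:sharp}

In this subsection, the trust laws and the schedule stay fixed along each sequence of networks.

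\subsubsection{Optimal Exponents}

For lower bounds, we force a sparse set of links to be misclassified for a long time.
A \emph{pattern} consists of a set $A\subseteq\Le$ and integers $0\le b_i\le m_i$.
The agents in $A$ will reject all legitimate neighbors, and agent $i$ will accept $b_i$ malicious ones.
Let $Q$ be obtained from $\Wn$ by multiplying row $i$ by zero if $i\in A$, and by $d_i/(d_i+b_i)$ otherwise.

\begin{definition}
A sequence of balanced networks with $n\to\infty$ and bounded exposure \emph{realizes} the triple $(\tau_\Le,\tau_\Ma,u)$ if, for each large integer $T$, one can choose a pattern in each network so that
\[
\limsup_{n\to\infty}v(A)\le\frac{\tau_\Le}{T},\qquad
\limsup_{n\to\infty}\frac1n\sum_ib_i\le\frac{\tau_\Ma}{T},
\]
and $\limsup_{T\to\infty}\limsup_{n\to\infty}v^\top Q^{T-K}\one\le u$ for every fixed integer $K\ge0$.
\end{definition}

\begin{lemma}\label{lem:lower}
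If a sequence realizes $(\tau_\Le,\tau_\Ma,u)$ and $0<s<1-u$, then
$\liminf_{n\to\infty}n^{-1}\ln P(s)\ge-(I_\Le\tau_\Le+I_\Ma\tau_\Ma)$.
\end{lemma}

\begin{proof}
Fix $\zeta>0$. Lemma~\ref{lem:time}(a) gives $\Ex[\sigma(K)]\le(1+\rho)\e^{-IK}/I$.
So we can choose $K$ with $\Lambda_K\le\zeta$ and $\Ex[\sigma(K)]\le\zeta/2$ along the whole sequence.
Take a large $T>K$ and the corresponding pattern.
Let $\mathcal F$ consist of all legitimate links $(i,j)$ with $i\in A$, together with $b_i$ malicious links of each agent $i$.
Consider the event that $B_e(T)$ holds for all $e\in\mathcal F$ and that $\sum_{e\notin\mathcal F}q_e(T_e-K)_+\le\zeta$.
By independence, Lemma~\ref{lem:time}(b), and Markov's inequality, its probability is at least
\begin{equation}\label{eq:cost}
\frac12\exp\Big(-(1+\zeta)T\Big[I_\Le\,n\,v(A)+I_\Ma\sum_ib_i\Big]\Big).
\end{equation}

Use the constant attack, with $y_0=0$ on $A$ and $y_0=1$ elsewhere.
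On the event above, $y_t=0$ on $A$ for all $t\le T$.
For $K\le t<T$, inequality \eqref{eq:tv} then gives
$y_{t+1}\le\lambda_t\one+Qy_t+\varepsilon_t$,
where $d_i\varepsilon_t(i)$ is the number of links $e=(i,j)\notin\mathcal F$ with $T_e>t$.
Since $v^\top Q\le v^\top$, iteration yields $v^\top y_T\le v^\top Q^{T-K}\one+2\zeta$.
Also $\sigma(T)\le\zeta+\zeta T|\mathcal F|/n$. Hence \eqref{eq:tail} implies
\[
\frac{\tilde x}{2\eta}\ge v^\top y_0-y_\infty\ge1-v(A)-v^\top Q^{T-K}\one-\zeta\Big(4+\frac{T|\mathcal F|}{n}\Big).
\]
We have $\limsup_nT|\mathcal F|/n\le\tau_\Le+\tau_\Ma$.
The right side thus exceeds $s$ if we take $\zeta$ small, then $T$ large, then $n$ large.
Now use \eqref{eq:cost} and let $\zeta\to0$.
\end{proof}

For $\rho_0>0$ and $d\ge2$, the \emph{layered ring} $\mathcal R_d$ has $d$ cyclically ordered layers of $d$ legitimate agents.
Each agent receives from the whole preceding layer and from $\lfloor\rho_0d\rfloor$ malicious agents.
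This network is balanced and strongly connected, with $n=d^2(d+1)$ and $\rho\le\rho_0$.

\begin{lemma}\label{lem:patterns}
Let $\tau>0$.
\begin{enumerate}
\item[(a)] Every sequence of balanced networks with bounded exposure and $d_{\min}\to\infty$ realizes $(\tau,0,\e^{-\tau})$.
\item[(b)] If in addition $\min_im_i/d_i$ is bounded away from zero, the sequence realizes $(0,\tau,\e^{-\tau})$.
\item[(c)] For each $a\in(0,1]$, the layered rings realize $(1-a,a\tau,a\e^{-\tau})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $b_i=0$, and put each agent in $A$ independently with probability $\tau/T$.
The variable $v(A)$ has mean $\tau/T$. Its variance is at most $\max_iv_i\le1/d_{\min}$, because $d_i\le L$ and $n\ge Ld_{\min}$.
Thus $v(A)\le\tau/T+d_{\min}^{-1/4}$ with probability $1-o(1)$.

The number $v^\top Q^{T-K}\one$ is the probability that the first $T-K$ positions of the stationary $\Wn$-chain avoid $A$.
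Its first $T$ positions are distinct except with probability at most $T^2/d_{\min}$.
So the mean of $v^\top Q^{T}\one$ over $A$ is at most $(1-\tau/T)^T+o(1)$.
Conditioning on the preceding event, we find one set $A$ with $v(A)\le\tau/T+o(1)$ and $v^\top Q^T\one\le\e^{-\tau}+o(1)$.
A union bound gives $v^\top Q^{T-K}\one\le v^\top Q^T\one+Kv(A)$, which proves (a).

(b) Take $A=\emptyset$ and $b_i=\lfloor\tau d_i/T\rfloor$, which is at most $m_i$ for large $T$.
All row sums of $Q$ tend uniformly to $(1+\tau/T)^{-1}$. Hence $v^\top Q^{T-K}\one\to(1+\tau/T)^{-(T-K)}$.

(c) Divide the ring into an arc of $\lfloor ad\rfloor$ layers and the complementary arc.
On the first arc, put $b_i=\lfloor\tau d/T\rfloor$, which is admissible for $T\ge\tau/\rho_0$.
On the second arc, put $b_i=0$ and let $A$ consist of every $T$th layer.
Then $v(A)\to(1-a)/T$ and $n^{-1}\sum_ib_i\to a\tau/T$.
The stationary chain starts in a uniform layer. With probability $1-o(1)$, it moves by one layer in each of its first $T$ steps and stays within one arc. Therefore
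\[
v^\top Q^{T-K}\one\to a(1+\tau/T)^{-(T-K)}+(1-a)K/T,
\]
which tends to $a\e^{-\tau}$ as $T\to\infty$.
\end{proof}

Define
\begin{equation}\label{eq:J}
\Jd(s)\doteq\min_{1-s\le a\le1}\Big\{I_\Le(1-a)+I_\Ma\,a\ln\frac a{1-s}\Big\},\qquad
\Ju(s)\doteq I\ln\frac1{1-s}.
\end{equation}
The minimum is attained at $a=\min\{1,(1-s)\e^{(I_\Le/I_\Ma-1)_+}\}$, so $\Jd$ is continuous.

\begin{thm}[Optimal exponents]\label{thm:rate}
Let Assumptions~\ref{ass:net}--\ref{ass:lam} hold, and fix $s\in(0,1)$ and $\rho_0>0$.
\begin{enumerate}
\item[(a)] For each $\zeta>0$ there is an integer $K$, depending only on $s,\rho_0,\zeta,I_\Le,I_\Ma$, with the following property.
If $\pi_K\le1/K$, then every network with $\rho\le\rho_0$ satisfies
\[
P(s)\le\e^{-n(\Jd(s)-\zeta)},
\]
and every undirected network with $\rho\le\rho_0$ satisfies
\[
P(s)\le\e^{-n(\Ju(s)-\zeta)}.
\]
For fixed $c$, the schedule \eqref{eq:exp} has $\pi_K\le1/K$ for all sufficiently small $\gamma$.
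\item[(b)] For every summable schedule, the layered rings satisfy $\liminf_{n\to\infty}n^{-1}\ln P(s)\ge-\Jd(s)$.
\item[(c)] Consider any sequence of undirected networks with $\rho\le\rho_0$ and $d_{\min}\to\infty$.
Suppose that $I_\Le\le I_\Ma$, or that $\min_im_i/d_i$ is bounded away from zero.
Then, for every summable schedule, $\liminf_{n\to\infty}n^{-1}\ln P(s)\ge-\Ju(s)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $K>1/s$ and suppose that $\tilde x>2\eta s$.
Since $\sum_{k<K}\omega_k\le\pi_K\le1/K$ and $\Delta_k\le1$, Lemma~\ref{lem:rep} gives an index $k\ge K$ with
\begin{equation}\label{eq:witness}
\Delta_k>s'\doteq s-1/K .
\end{equation}

\emph{Directed networks.} Let $a=(1-\sigma_\Le(k))_+$.
If $a\le1-s'$, then $\sigma_\Le(k)\ge s'$.
Otherwise $\sigma_\Le(k)=1-a$, and Lemma~\ref{lem:dir} gives $\sigma_\Ma(k)>a\ln(a/(1-s'))$.
In both cases,
\[
X_K\ge I_\Le\sigma_\Le(k)+I_\Ma\sigma_\Ma(k)\ge\Jd(s-1/K).
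\]
Apply \eqref{eq:XK}, choosing first $\kappa$ close to one and then $K$ large.

\emph{Undirected networks.} Take an integer $\ell>3/s$, and let
\[
u\doteq1-s+\frac3\ell,\qquad x\doteq\frac{I\ln(1/u)}{1+2/(u\ell)},\qquad K\ge\max\Big\{6\ell,\ 4\ell^4\ln\frac1u\Big\}.
\]
The quantities in Lemma~\ref{lem:und} satisfy $S+KR\le nX_K/I$.
Suppose that $X_K\le x$.
Then \eqref{eq:budget} holds, because $2K/(u\ell)\ge12/u$. Moreover, $4\ell^3R/n\le4\ell^3\ln(1/u)/K\le1/\ell$.
Lemma~\ref{lem:und} gives $\Delta_k\le s-1/\ell$, which contradicts \eqref{eq:witness}. Hence $X_K>x$.
Since $x\to\Ju(s)$ as $\ell\to\infty$, the bound follows from \eqref{eq:XK} on choosing $\ell$, then $\kappa$, then $K$.

Both arguments work for all large $K$, so one value serves for both. The statement about \eqref{eq:exp} follows from \eqref{eq:pi} with $b=c$.

(b) Let $a$ attain the minimum in \eqref{eq:J}, and take $\tau>\ln(a/(1-s))$. Then $s<1-a\e^{-\tau}$.
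Apply Lemmas~\ref{lem:lower} and~\ref{lem:patterns}(c), and let $\tau\downarrow\ln(a/(1-s))$.

(c) Take $\tau>\ln(1/(1-s))$.
Apply Lemma~\ref{lem:lower} with Lemma~\ref{lem:patterns}(a) if $I_\Le\le I_\Ma$, and with Lemma~\ref{lem:patterns}(b) otherwise.
Then let $\tau\downarrow\ln(1/(1-s))$.
\end{proof}

For the schedule \eqref{eq:exp}, consider the lower and upper limits of $-n^{-1}\ln P(s)$ as $n\to\infty$.
When $\gamma\to0$, both tend to $\Jd(s)$ on layered rings, and both tend to $\Ju(s)$ on every sequence in (c), whatever its topology.
No fixed summable schedule achieves a larger exponent on these networks.
If $I_\Le\le I_\Ma$, then $\Jd(s)=I_\Le s<\Ju(s)$, so two-way communication strictly improves the worst case.

\subsubsection{Typical Deviation}

For a fixed schedule, malicious links leave a bias that does not average out, and some offset like $\delta_\theta$ in \eqref{eq:main} is unavoidable.
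We now compute this bias.
Let $a_t^\Le>0$ and $a_t^\Ma>0$ be the probabilities that a legitimate and a malicious link, respectively, are trusted in round $t$.

\begin{thm}[Threshold]\label{thm:threshold}
Let Assumptions~\ref{ass:net}--\ref{ass:lam} hold.
Consider a sequence of balanced networks with $d_{\min}\to\infty$ and $\max_i|m_i/d_i-\rho_*|\to0$ for some $\rho_*\ge0$. Define
\[
r_t\doteq\frac{a_t^\Le}{a_t^\Le+\rho_*a_t^\Ma},\qquad
s_*\doteq1-\sum_{k\ge0}\omega_k\prod_{t\ge k}r_t .
\]
For each $s\in(0,1)$ with $s\ne s_*$, there is $C>0$ such that all networks far enough along the sequence satisfy
\[
P(s)\le\e^{-Cn}\quad\text{if }s>s_*,\qquad P(s)\ge1-\e^{-Cn}\quad\text{if }s<s_* .
\]
\end{thm}

\begin{proof}
Consider first the constant attack. All estimates below are uniform in $y_0\in[0,1]^L$.
Define deterministic vectors $\hat y_t\in[0,1]^L$ by $\hat y_0=y_0$ and $\hat y_{t+1}=\lambda_ty_0+(1-\lambda_t)r_t\Wn\hat y_t$.
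By induction,
\[
\pi_Kv^\top\hat y_K=v^\top y_0\sum_{k=0}^K\omega_k\prod_{t=k}^{K-1}r_t ,
\]
so $v^\top\hat y_K\to(1-s_*)v^\top y_0$.
Given $\zeta>0$, choose $K$, independent of the network, such that
\begin{equation}\label{eq:K}
|v^\top\hat y_K-(1-s_*)v^\top y_0|\le\zeta,\qquad\Lambda_K\le\zeta,\qquad\Pb[\sigma(K)>\zeta]\le\e^{-I\zeta n/4}.
\end{equation}
The last condition can be met by \eqref{eq:XK} with $\kappa=1/2$, since $I\sigma(K)\le X_K$.

Fix $\xi>0$. Call agent $i$ \emph{atypical} if, for some $t<K$,
\[
|\Ne_i(t)|+1<a_t^\Le d_i/2\qquad\text{or}\qquad\big|[W_t\hat y_t]_i-r_t[\Wn\hat y_t]_i\big|>\xi .
\]
The entry $[W_t\hat y_t]_i$ is the ratio of $\hat y_t(i)+\sum_{j\in\Ne_i(t)\cap\Le}\hat y_t(j)$ to $|\Ne_i(t)|+1$.
Each of these is a sum of at most $d_i+m_i=O(d_i)$ independent variables in $[0,1]$.
Their means are $d_i(a_t^\Le[\Wn\hat y_t]_i+o(1))$ and $d_i(a_t^\Le+\rho_*a_t^\Ma+o(1))$, uniformly in $i$.
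By Hoeffding's inequality and $d_{\min}\to\infty$, there is $C_1>0$ such that, far enough along the sequence, each agent $i$ is atypical with probability at most $\e^{-C_1d_i}$.

These events depend on disjoint sets of links, so they are independent.
The set $B$ of atypical agents thus satisfies $\Ex[\e^{C_1nv(B)}]\le2^L$.
Hence $\Pb[v(B)>\xi]\le2^L\e^{-C_1\xi n}$, which is exponentially small because $L\le n/d_{\min}=o(n)$.

For $i\notin B$ and $t<K$, row $i$ of $W_t$ is entrywise at most $2/a_t^\Le$ times row $i$ of $\Wn$.
On the event $v(B)\le\xi$, this gives
\[
\|y_{t+1}-\hat y_{t+1}\|\le\frac2{a_t^\Le}\|y_t-\hat y_t\|+2\xi,\qquad t<K .
\]
Choose $\xi$ so small that this recursion forces $\|y_K-\hat y_K\|\le\zeta$.
By \eqref{eq:tail} and \eqref{eq:K}, outside an event of exponentially small probability,
\[
\Big|\frac{x_\infty-x^*}{2\eta}-s_*\,v^\top y_0\Big|\le4\zeta .
\]
Let $4\zeta<|s-s_*|$. The choice $y_0=\one$ proves the claim for $s<s_*$.
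For $s>s_*$, note that \eqref{eq:res} is monotone in the malicious messages, so the constant attack maximizes $x_\infty$ for every realization.
Since $v^\top y_0\le1$, the event $x_\infty-x^*>2\eta s$ has exponentially small probability under every attack.
Changing all signs handles the event $x_\infty-x^*<-2\eta s$.
\end{proof}

Since $a_t^\Ma>0$, the threshold $s_*$ is positive exactly when $\rho_*>0$.
On these networks, rejected legitimate links alone therefore cause no asymptotic bias, although they determine the exponent in Theorem~\ref{thm:rate} when $I_\Le\le I_\Ma$.

\section{Numerical Example}\label{sec:num}

We evaluate Theorem~\ref{thm:bound} directly, without simulation, for one of the parameter choices in~\cite{source}.
Let $\alpha_\Le$ be uniform on $[0.4,1]$ and $\alpha_\Ma$ uniform on $[0,0.6]$, and let $c=0.9$ and $\gamma=0.05$. Assume $\rho\le0.2$.

Taking $\vartheta=10$ in the definition of the Chernoff exponents shows that $I\ge\ln(6/(\e-\e^{-5}))>0.79$.
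With $\theta=0.29$ and $b=0.45$, inequality \eqref{eq:delta} gives $\delta_\theta\le24\,\e^{-9}<0.003$.
Hence, for every admissible attack,
\[
\Pb[\tilde x>0.2\,\eta]\le\e^{-0.028\,n}.
\]
Consider any connected undirected network with an average of five legitimate neighbors per legitimate agent, so that $n=6L$.
The bound is below $3\cdot10^{-4}$ for $L=50$ and below $10^{-36}$ for $L=500$.
By Remark~\ref{rem:compare}, the bound of~\cite[Theorem~1]{source} exceeds one in both cases.

\section{Conclusions}

With independent trust observations and bounded exposure, one sufficiently slow confidence schedule makes a given deviation exponentially unlikely in the effective size of the network.
We determined the worst-case exponents in the limit of slow schedules, for directed and for undirected networks.
We also found the typical deviation on balanced networks with growing degrees and uniform exposure.
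The lower bounds concern protocol \eqref{eq:res} with a summable schedule and do not restrict other protocols.
The exact exponent for a fixed $\gamma$, and its dependence on the topology when degrees stay bounded, remain open.

\end{document}
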